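# Fast Rank Tests: Consistency Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's 1948 independence test counts small ranking patterns in a bivariate sample, and so do its refinements by Blum, Kiefer and Rosenblatt, Yanagimoto, and Bergsma and Dassios. All of them can be evaluated in $O(n\log n)$ time (Even-Zohar, 2020). The refinements detect every dependence between continuous variables, while the original has blind spots. We ask which pattern tests are consistent, and what the others can miss. We show that blind spots are as arbitrary as computability allows. Every effectively closed set of positive polynomial copula densities of bounded degree that contains independence is, after an arbitrarily small perturbation, the exact blind set of an $O(n\log n)$ time test. It follows that no algorithm decides whether a combination of pattern counts is consistent, or whether it forces quasirandomness. Both problems are $\Pi^0_2$-complete, already for patterns of one fixed size. We deduce that consistent tests can require sample sizes beyond any prescribed computable bound. We also prove that linear inequalities between permutation pattern densities are undecidable, as Hatami and Norin (2011) did for graphs.

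## 1 OVERVIEW

Part 2 explains the question and fixes the notation.

Part 3 defines pattern tests, recalls the known consistent ones, and gives the restrictions that computability places on all of them.

Part 4 contains the main construction. Theorem 4.1 characterizes the sets of distributions that a pattern test can miss, as seen through finitely many moments.

Part 5 determines the exact degree of unsolvability of consistency (Theorem 5.1). It then derives the existence of consistent tests that need enormous samples (Theorem 5.2).

Part 6 gives two variations. Consistency remains undecidable among tests that are locally equivalent to the Bergsma–Dassios test. It is also undecidable whether a combination of pattern densities is nonnegative.

Part 7 shows that all our statistics are computable in $O(n\log n)$ time, by the corner tree method of Even-Zohar and Leng (2021).

Part 8 discusses earlier work and the sources of our tools. The proofs follow in the appendices.

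## 2 SETTING

A general-purpose independence test should be distribution-free, fast, and consistent against all alternatives. Even-Zohar (2020) showed that tests based on ranking patterns can have all three properties. That paper also gave new distributions that fool Hoeffding's test, and pointed to the convex cone of all consistent pattern combinations.

One would like a criterion for membership in this cone. One would also like to know that its members detect dependence with a reasonable amount of data. Both are available for contingency tables of a fixed size, where the expectation of a U-statistic is a polynomial in finitely many cell probabilities. There, Tarski's algorithm decides consistency, and the Łojasiewicz inequality gives polynomial sample sizes. We show that neither conclusion survives for continuous variables.

Let $X$ and $Y$ be real random variables with continuous marginals. A sample of $n$ independent pairs gives a permutation $\pi\in S_n$, by $\pi(\operatorname{rank}X_i)=\operatorname{rank}Y_i$. Its law depends only on the *copula* $\mu$ of $(X,Y)$, a probability measure on $[0,1]^2$ with uniform marginals. We write $F$ for the distribution function of $\mu$. Independence corresponds to the uniform measure $\lambda$, and the distance from independence is
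$$\Delta(\mu)=\max_{x,y}|F(x,y)-xy|.$$

For $\sigma\in S_r$, let $\#\sigma$ count the $r$-point subsets of the sample whose ranking is $\sigma$. Let $\Pr_\mu(\sigma)$ be the probability that $r$ independent points from $\mu$ have this ranking. For $\pi\in S_N$, the *checkerboard* copula $\mu_\pi$ has density $N$ on the cells $(i,\pi(i))$ of the $N\times N$ grid.

We use three standard facts (Hoppen et al., 2013). The copulas form a weakly compact set. The functions $\Pr_\mu(\sigma)$ and $\Delta(\mu)$ are continuous on it. Checkerboards are dense in it.

## 3 PATTERN TESTS

### 3.1 Statistics and Coefficients

A *pattern statistic* of order $k$, and its population *coefficient*, are
$$f_n=\frac1{n^k}\sum_{|\sigma|\le k}c_\sigma\,\#\sigma,\qquad f(\mu)=\frac1{k!}\sum_{|\sigma|=k}c_\sigma\Pr\nolimits_\mu(\sigma),$$
where the $c_\sigma$ are rational. By the law of large numbers for U-statistics, $f_n\to f(\mu)$ almost surely. We call the statistic *fast* if it can be evaluated in $O(n\log n)$ time.

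The *level-$\alpha$ test* rejects independence when $f_n>q_n$. Here $q_n$ is the least number for which this event has probability at most $\alpha$ under $\lambda$.

The *blind set* of $f$ is $Z(f)=\{\mu: f(\mu)=0\}$. We call $f$ *consistent* if
$$f(\lambda)=0\qquad\text{and}\qquad f(\mu)>0\ \text{ for all }\mu\ne\lambda .$$
In that case $q_n\to0$, and the power tends to one against every alternative.

### 3.2 Known Examples

The coefficients of Hoeffding (1948) and of Blum, Kiefer and Rosenblatt (1961) are
$$D=\int (F-xy)^2\,d\mu,\qquad R=\iint (F-xy)^2\,dx\,dy .$$
Both have order five. The combination $T=D+2R$ has order four (Yanagimoto, 1970), and $12T$ is the sign covariance $\tau^\star$ of Bergsma and Dassios (2014).

Their usual estimators $D_n,R_n,T_n$ are pattern statistics up to deterministic factors, and all three are fast (Even-Zohar, 2020). The coefficients $R$ and $T$ are consistent, and $D$ is not.

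### 3.3 Limits Set by Computability

A property of an integer $a$ is called $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^0_2$ or $\Pi^0_2$ if it can be written as a decidable condition preceded by integer quantifiers of the form $\exists$, $\forall$, $\exists\forall$ or $\forall\exists$, respectively. It is *complete* for its class if every property in the class reduces to it by a computable map. Halting is $\Sigma^0_1$-complete. Halting on every input is $\Pi^0_2$-complete, and is not $\Sigma^0_2$ (Soare, 1987, Chapter IV).

A subset of Euclidean space is *effectively closed* if some program lists open rational balls whose union is its complement.

**Proposition 3.1.**

1. *Consistency of a pattern statistic is a $\Pi^0_2$ property.*
2. *Nonnegativity of its coefficient on all copulas is a $\Pi^0_1$ property.*
3. *If $f,g_1,\dots,g_m$ are pattern coefficients, then the image of $Z(f)$ under $(g_1,\dots,g_m)$ is effectively closed.*

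See §A for the proof. The rest of the paper shows that all three statements are sharp.

## 4 FOOLING FAST TESTS

Let $\ell_0=1,\ \ell_1(x)=2x-1,\dots$ be the Legendre polynomials on $[0,1]$. They are orthogonal, have rational coefficients, and satisfy $|\ell_j|\le1$ and $\int\ell_j^2=1/(2j+1)$. Fix a degree $d\geq1$. The *moments* of a copula are
$$\theta_{ij}(\mu)=(2i+1)(2j+1)\int\ell_i(x)\ell_j(y)\,d\mu,\qquad 1\le i,j\le d .$$
They are pattern coefficients, by Part 7. For example, $\theta_{11}$ is three times Spearman's $\rho$. A matrix $\theta$, with Euclidean norm $|\theta|$, defines the polynomial
$$p_\theta(x,y)=1+\sum_{i,j=1}^d\theta_{ij}\,\ell_i(x)\ell_j(y).$$
If $p_\theta$ is positive, it is a copula density with moments $\theta$.

**Theorem 4.1.** *Let $K\subset\mathbb R^{d\times d}$ be a compact set containing $0$, such that $p_\theta>0$ on $[0,1]^2$ for all $\theta\in K$. The following are equivalent.*

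- *(a) $K$ is effectively closed.*
- *(b) $K=\theta(Z(f))$ for some pattern statistic.*
- *(c) For every $\delta>0$ there is a fast pattern statistic with $f\ge0$ and*
$$Z(f)=\{\mu_\theta:\theta\in K\},$$
*where $\mu_\theta$ has moments $\theta$ and a $C^\infty$ density that is everywhere within $\delta|\theta|^2$ of $p_\theta$.*

*In (c), the order depends only on $d$. The statistic can be computed from a program for $K$, a rational $\delta$, and a positive rational lower bound on the densities $p_\theta$.*

The proof is in §B. Its idea is that a copula can carry finitely many small functions of $x$, and a rank statistic can check that they satisfy differential equations. As $x$ approaches $1$, our equations run an endless search for evidence that $\theta\notin K$. They blow up if they find it.

The planted functions have amplitude proportional to $|\theta|^2$. Hence they disappear at independence, and blind spots can accumulate there. This is what makes consistency harder than the halting problem.

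Here are three examples with $d=1$.

**(I)** There is a fast test that misses exactly one copula with $\rho=1/p$ for each prime $p\ge5$, and misses no other dependent copula.

**(II)** There is a fast test whose blind set is a Cantor set of smooth densities. In contrast, every dependent distribution with $D=0$ fails to have a density.

**(III)** The interval $[\frac14,\frac12]$ contains a nonempty effectively closed set with no computable point (Kreisel and Lacombe, 1957). Add $0$ to it and apply the theorem. The resulting test has dependent blind spots, and each of them has a noncomputable $\rho$. So it detects every dependent copula whose distribution function is computable, and yet it is not consistent.

## 5 UNDECIDABILITY

### 5.1 Consistency

**Theorem 5.1.** *There are an integer $k$ and an algorithm that turns every program $a$ into a fast pattern statistic of order $k$, with coefficient $f_a\ge0$ and $f_a(\lambda)=0$, such that the following hold.*

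1. *If $a$ halts on every input, then $f_a$ is consistent.*
2. *Otherwise, for all $\alpha\in(0,1)$ and $\eta>0$, there is a dependent copula in $Z(f_a)$ with a $C^\infty$ density, against which the level-$\alpha$ test has power at most $\alpha+\eta$ at every sample size.*

*In particular, consistency of pattern statistics of order $k$ is $\Pi^0_2$-complete.*

See §C for the proof. The two cases are far apart, so the undecidability does not depend on the details of our definition. It persists if consistency is defined through the power of the test, or if only smooth alternatives are allowed.

For instance, one can write down a fast rank test that is consistent if and only if there are infinitely many twin primes. Since $k$ is fixed, the theorem concerns a convex cone of finite dimension. That cone cannot be described by finitely many polynomial inequalities with rational coefficients.

**Remark.** A combination of pattern densities *forces quasirandomness* if $f(\mu)=f(\lambda)$ only for $\mu=\lambda$. For $f_a$ this is the same as consistency. For general $f$ it is the consistency of $(f-f(\lambda))^2$, which is again a pattern coefficient. Hence forcing quasirandomness of permutations is also $\Pi^0_2$-complete.

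### 5.2 Sample Size

If $\Delta(\mu)\ge\delta$, then $|F-xy|\ge\delta/2$ on a square of side $\delta/2$, and so $T\ge\delta^4/8$. By Chebyshev's inequality, $T_n$ detects all such alternatives with a number of samples polynomial in $1/\delta$. Consistency alone gives no guarantee of this kind.

**Theorem 5.2.** *Let $0<\alpha<\beta<1$ be rational, and let $b:\mathbb N\to\mathbb N$ be any computable function. There is a fast consistent statistic, of the order $k$ in Theorem 5.1, with the following property. For infinitely many $j$, there is a copula with $\Delta>1/j$ against which the level-$\alpha$ test has power less than $\beta$ at every sample size $n\le b(j)$.*

Thus a consistent test can need more than a tower of exponentials, or more than Ackermann's function, of $1/\Delta$. The proof, in §D, uses the $\Pi^0_2$-completeness in Theorem 5.1.

## 6 VARIATIONS

### 6.1 Tests That Imitate $\tau^\star$

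New tests are commonly studied through their null limit and their local power. Consistency stays undecidable even when these agree with those of a test known to be consistent.

**Theorem 6.1.** *An algorithm turns every program $a$ into a fast pattern statistic $g_n$ of a fixed order, with $g\ge0$, such that the fast statistic $T_ng_n$ has two properties.*

1. *Under independence, and under every contiguous sequence of alternatives, $nT_ng_n-nT_n\to0$ in probability.*
2. *Its coefficient $Tg$ is consistent if and only if $a$ halts on input $0$.*

### 6.2 Pattern Inequalities

The coefficients above are nonnegative by construction. For a general combination, nonnegativity is already out of reach.

**Theorem 6.2.** *For some fixed $k$, it is $\Pi^0_1$-complete to decide whether given rational numbers $c_\sigma$ satisfy*
$$\sum_{\sigma\in S_k}c_\sigma\Pr\nolimits_\mu(\sigma)\ge0\qquad\text{for every copula }\mu .$$
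*This holds even for coefficients of fast statistics that vanish at $\lambda$, and that are either nonnegative everywhere or negative at smooth densities arbitrarily close to uniform.*

So one cannot decide whether independence is a local minimum of a pattern coefficient. Also, no sound and mechanically checkable proof system proves all valid inequalities, since otherwise validity would be both $\Sigma^0_1$ and $\Pi^0_1$. This includes the flag algebra method.

Both theorems are proved in §E.

## 7 ALGORITHMS

Speed is not automatic. Counting a general 4-pattern is as hard as counting 4-cycles in a sparse graph (Dudek and Gawrychowski, 2020). We therefore build our statistics in a restricted language, a form of the corner tree formulas of Even-Zohar and Leng (2021).

An *expression* $\phi(z;\nu)$ is a function of a point $z=(x,y)$ and a probability measure $\nu$ on the plane. Rational constants are expressions, and so are sums and products of expressions. If $\phi$ is an expression, then so is
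$$\int_{A(z)}\phi(z';\nu)\,d\nu(z'),$$
where $A(z)$ is one of the four regions
$$\mathbb R^2,\qquad\{x'\le x\},\qquad\{y'\le y\},\qquad\{x'\le x,\ y'\le y\}.$$

A *tree functional* is the integral of an expression over $\mathbb R^2$. Rational polynomials in tree functionals are tree functionals. When $\nu$ is a copula, the coordinates $x$ and $y$ are expressions, because they are the masses of the two half-planes.

Algorithm 1 evaluates an expression at all sample points, with $\nu$ the empirical distribution. The points are indexed by their $X$-ranks. It uses a binary tree of partial sums, which supports updates and prefix sums in $O(\log n)$ time.

**Algorithm 1.** Evaluate an expression.

```
function EVAL(φ)
    if φ is a constant c:  return (c, ..., c)
    if φ = φ1 + φ2:        return EVAL(φ1) + EVAL(φ2)    (entrywise)
    if φ = φ1 · φ2:        return EVAL(φ1) · EVAL(φ2)    (entrywise)
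    if φ is the integral of φ1 over A:
        w ← EVAL(φ1) / n
        if A is the plane:    return n copies of the sum of w
        if A is a half-plane: return the running sums of w along that axis
        S ← tree of partial sums with n zero leaves
        for i = 1, ..., n:
            S[π(i)] ← w[i]
            out[i]  ← S[1] + ... + S[π(i)]
        return out
```

**Proposition 7.1.** *The value of a tree functional $f$ at the empirical distribution is a fast pattern statistic with coefficient $f$. Its order may be any $k$ that is at least the number of integral signs in the formula. The numbers $c_\sigma$ are computable from the formula.*

See §F for the proof. We add three comments.

1. Arithmetic on $O(\log n)$-bit numbers is counted at unit cost. The constant in the running time depends on the statistic.
2. These are plug-in estimators, like that of Blum, Kiefer and Rosenblatt. We make no claim about the speed of the corresponding unbiased estimators.
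3. The orders in our theorems are large, and we have not computed them. The statistics are not proposed for practical use.

## 8 RELATED WORK

Earlier results establish consistency for particular statistics or for restricted families. We know of no previous undecidability result for consistency, for forcing quasirandom permutations, or for pattern density inequalities. The closest work is the following.

- Yanagimoto (1970), Král' and Pikhurko (2013), and Bergsma and Dassios (2014) showed that 4-patterns characterize independence. Chan et al. (2020) classified the sets of 4-patterns whose total density does so. Crudele, Dukes and Noel (2024) found a consistent combination of six patterns, and Baringhaus and Grübel (2026) compare the efficiency of such tests.
- Weihs, Drton and Meinshausen (2018) give a general class of rank coefficients and identify a consistent subclass. Grünewald and Huang (2026) and Bergsma and Dassios (2026) prove the consistency of $\tau^\star$ for arbitrary marginals.
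- Hatami and Norin (2011) proved that linear inequalities between graph homomorphism densities are undecidable. Blekherman, Raymond and Wei (2024) treated weighted graphs. Theorem 6.2 follows their plan of locating a copy of the integers among the attainable densities. Here the integers come from the spectrum of a Green's operator.
- Imposing structure by a vanishing integral of squares is standard for finitely forcible limits. See Glebov et al. (2015) for permutations, and Cooper, Král' and Martins (2018) for a universality theorem for graphs. Theorem 4.1 differs in prescribing a whole set of solutions, which may accumulate at the uniform one.
- Lemma B.1 adapts Richardson's (1968) passage from Diophantine equations to real functions, with a dense curve of the kind used by Matiyasevich (1993, Chapter 9). Undecidability for algebraic differential equations goes back to Adler (1969) and Denef and Lipshitz (1989). Graça, Buescu and Campagnolo (2009) proved it for blow-up of polynomial systems.
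- Legendre moments of the copula were used for independence testing by Kallenberg and Ledwina (1999).

## A PROOF OF PROPOSITION 3.1

Let $\pi$ be the ranking of $N$ points from $\mu$, and let $\sigma\in S_r$ with $r\le N$. The frequency $\#\sigma/\binom Nr$ has mean $\Pr_\mu(\sigma)$. Its variance is at most $r^2/N$, which bounds the chance that two random $r$-subsets meet. It also differs from $\Pr_{\mu_\pi}(\sigma)$ by at most $r^2/N$, which bounds the chance that two of $r$ points from $\mu_\pi$ share a cell.

Summing the expected errors over $|\sigma|\le k$ shows that, for every $\mu$, some $\pi\in S_N$ satisfies
$$\sum_{|\sigma|\le k}\left|\Pr\nolimits_{\mu_\pi}(\sigma)-\Pr\nolimits_\mu(\sigma)\right|\le C_k/\sqrt N,$$
with $C_k$ computable. The numbers $\Pr_{\mu_\pi}(\sigma)$ are rational and computable.

Let $\Psi$ be a computable function of finitely many pattern coefficients, with a known Lipschitz constant. Its minimum over all copulas is attained. By the above, it can be computed to any precision by searching $S_N$. Hence "$\min\Psi>0$" is $\Sigma^0_1$ and "$\min\Psi\ge0$" is $\Pi^0_1$. This proves (2).

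The coefficient $R$ is positive exactly when $\mu\ne\lambda$. So $f$ is consistent if and only if $f(\lambda)=0$ and
$$\min_\mu\ \max\{f(\mu),\ 1/j-R(\mu)\}>0\qquad\text{for every }j\ge1 .$$
This proves (1).

For (3), write $g=(g_1,\dots,g_m)$. A closed rational ball $B$ misses the compact set $g(Z(f))$ if and only if
$$\min_\mu\big(|f(\mu)|+\operatorname{dist}(g(\mu),B)\big)>0 .$$
These balls can therefore be listed, and the union of their interiors is the complement of $g(Z(f))$. ∎

## B PROOF OF THEOREM 4.1

Clearly (c) implies (b), and (b) implies (a) by Proposition 3.1. We prove that (a) implies (c). In this appendix and in §E, the letter $\pi$ denotes the usual constant.

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993): every set of integer tuples that a program can list is a coordinate projection of the set of integer zeros of an integer polynomial.

**Lemma B.1.** *For every effectively closed $K\subseteq\mathbb R^{d\times d}$ there is an initial value problem*
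$$\frac{dv}{dt}=\Phi(\theta,t,v),\qquad v(0)=v^0\in\mathbb Q^M,$$
*where $\Phi$ is polynomial with rational coefficients, such that:*

- *if $\theta\in K$, the solution exists on $[0,\infty)$ and satisfies $|v_i|\le4$ for all $i$;*
- *if $\theta\notin K$, there is no solution on $[0,\infty)$.*

*The problem is computable from a program for $K$. The dimension $M$ and a bound on the degree of $\Phi$ depend only on $d$.*

*Proof.* **An inequality over the integers.** Write each open rational ball as $\{\theta:|r\theta-p|^2<q\}$, where $p$ is an integer matrix and $q,r$ are integers. Apply the quoted theorem to the set of tuples $(a,p,q,r)$ such that program $a$ lists $(p,q,r)$. Then substitute for $a$ a program for $K$.

This gives an integer polynomial $P(p,q,r,\mathbf n)$ that has an integer zero $\mathbf n$ exactly when $(p,q,r)$ is listed. Its number of variables and a bound on its degree do not depend on $K$. Put
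$$E=|r\theta-p|^2-q,\qquad Q(\theta,z)=s^2\big(E+(1+E^2)P^2\big),$$
where $s$ is a new variable and $z=(s,p,q,r,\mathbf n)$ has $m$ coordinates. Note that $Q(\theta,0)=0$.

If $\theta\in K$, then $Q\ge0$ on $\mathbb Z^m$. Indeed, $P=0$ implies $E\ge0$, and $P\ne0$ makes the bracket at least $E+1+E^2>0$. If $\theta\notin K$, some integer point has $P=0$ and $E<0$. Letting $s$ grow shows that $Q$ is unbounded below on $\mathbb Z^m$.

**An inequality over the reals.** Let $\Lambda(\theta,z)=C(1+|\theta|^2+|z|^2)^{\deg Q}$. For a computable integer $C$, this bounds the norm of the $z$-gradient of $Q$ on the unit cube centered at $z$.

Let $\xi$ be the distance from $z$ to $\mathbb Z^m$. Then $\xi^2\le\frac14\sum_i\sin^2\pi z_i$. For $\theta\in K$ and all real $z$, we get
$$Q(\theta,z)\ \ge\ -\Lambda\xi\ \ge\ -1-\frac{\Lambda^2\xi^2}{4}\ \ge\ -1-\frac{\Lambda^2}{16}\sum_i\sin^2\pi z_i. \tag{1}$$

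**A dense curve.** Let $z_i(t)=t\sin(t^{2i-1})$ for $1\le i\le m$. We claim that every $z^*\in\mathbb R^m$ is a limit point of $z(t)$ as $t\to\infty$.

Take a large $t_0$. For $i=1,\dots,m$ in turn, choose
$$t_i\in[t_{i-1},\ t_{i-1}+2\pi t_0^{2-2i}]\qquad\text{with}\qquad z_i(t_i)=z_i^* .$$
This is possible because the phase $t^{2i-1}$ increases by at least $2\pi$ on that interval, so $z_i$ takes every value in $[-t_0,t_0]$. Now $t_m-t_i=O(t_0^{-2i})$, while $z_i'=O(t_0^{2i-1})$ on $[t_0,t_m]$. Hence $z(t_m)=z^*+O(1/t_0)$, which proves the claim.

**A function of time.** Let $h(t)=1/(1+t^2)$ and $\omega(t)=2\arctan t$. Then $0<\pi-\omega=2\arcsin\sqrt h\le\pi\sqrt h$. It follows that
$$\sin^2\pi z_i\le20\,(\sin^2\omega z_i+hz_i^2).\tag{2}$$
With $z=z(t)$, define
$$G(\theta,t)=2+Q(\theta,z)+2\Lambda(\theta,z)^2\sum_i(\sin^2\omega z_i+hz_i^2).$$
Always $G(\theta,0)=2$. If $\theta\in K$, then (1) and (2) give $G\ge1$ for all $t\ge0$.

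If $\theta\notin K$, choose $z^*\in\mathbb Z^m$ with $Q(\theta,z^*)<-2$. Along a sequence $t\to\infty$ with $z(t)\to z^*$, we have $\omega\to\pi$ and $h\to0$. So $G\to2+Q(\theta,z^*)<0$ along this sequence, and $G$ has a zero at some finite time.

**The differential equations.** Let $v$ consist of the functions
$$h,\quad \omega,\quad A_i=\sin t^{2i-1},\quad B_i=\cos t^{2i-1},\quad S_i=\sin\omega z_i,\quad C_i=\cos\omega z_i,\quad w=1/G .$$
Their initial values are $1,0,0,1,0,1,\frac12$. Since $z_i=tA_i$, they satisfy
$$\begin{aligned}
h'&=-2th^2, & \omega'&=2h,\\
A_i'&=(2i-1)t^{2i-2}B_i, & B_i'&=-(2i-1)t^{2i-2}A_i,\\
S_i'&=(\omega tA_i)'\,C_i, & C_i'&=-(\omega tA_i)'\,S_i,\\
w'&=-G'w^2 .
\end{aligned}$$
Here $G$ is a polynomial in $\theta,t,h$ and the $A_i,S_i$. Expand each derivative on the right using the preceding equations. The result is a polynomial system $v'=\Phi(\theta,t,v)$.

By uniqueness, its solution agrees with the listed functions until $G$ first vanishes. For $\theta\in K$ this never happens, and all components are bounded by $4$. For $\theta\notin K$, the component $w$ blows up in finite time. ∎

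We now build the statistic.

**Functions carried by a copula.** Let $L_j(y)=\int_0^y\ell_j$. For a copula $\mu$ and $j\ge1$, define
$$u_j(x)=(2j+1)\int_{x'\le x}\ell_j(y')\,d\mu(x',y').$$
The marginals are uniform, so $u_j$ is Lipschitz and $u_j(0)=u_j(1)=0$.

Conversely, let $u_1,\dots,u_J$ be Lipschitz functions that vanish at both ends. If
$$1+\sum_{j=1}^Ju_j'(x)\,\ell_j(y)\tag{3}$$
is nonnegative, it is a copula density. By orthogonality, this copula gives back the same functions $u_j$.

Each $u_j$ is an expression in the sense of Part 7. If $\phi$ is an expression that depends on the point only through $x$, then so are
$$\int_0^x\phi(s)\,ds=\int_{x'\le x}\phi(x')\,d\mu,\qquad \int_0^x\phi(s)u_j'(s)\,ds=(2j+1)\int_{x'\le x}\phi(x')\ell_j(y')\,d\mu .\tag{4}$$

**The statistic.** Take the system of Lemma B.1, with components $v_1,\dots,v_M$. Define two more initial values and a constant:
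$$v_0^0=1,\qquad v^0_{M+1}=4M+1,\qquad \Omega=\sum_{i=1}^{M+1}(v_i^0)^2 .$$
Let $c>0$ be a small rational, to be chosen below, and let $J=d+M+2$. For a copula $\mu$, write $\theta=\theta(\mu)$ and $\varepsilon=c|\theta|^2$. Set
$$U_i(x)=u_{d+1+i}(x)+\varepsilon v_i^0(1-x),\qquad 0\le i\le M+1 .$$
Thus $U_i(0)=\varepsilon v_i^0$ and $U_i(1)=0$.

We use the time change $t=x/(1-x)$, for which $d/dt=(1-x)^2\,d/dx$. Let $r$ bound the degree of $\Phi$. With primes denoting $x$-derivatives, put $E_0=(1-x)^2U_0'+U_0$. For $1\le i\le M$, put
$$E_i=\big((1-x)U_0\big)^r\left[(1-x)^2U_i'+U_i-U_0\,\Phi_i\Big(\theta,\frac{x}{1-x},\frac{U_1}{U_0},\dots,\frac{U_M}{U_0}\Big)\right].$$
The first factor clears all denominators, and $E_i$ stands for the resulting polynomial. It has degree one in $U_i'$. Define $f=f^{(1)}+f^{(2)}+f^{(3)}+f^{(4)}$, where
$$\begin{aligned}
f^{(1)}&=\iint\Big(F(x,y)-xy-\sum_{j=1}^Ju_j(x)L_j(y)\Big)^2dx\,dy,\\
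f^{(2)}&=\sum_{j=1}^d\int_0^1\Big(u_j(x)-\sum_{i=1}^d\theta_{ij}L_i(x)\Big)^2dx,\\
f^{(3)}&=\int_0^1\Big(\sum_{i=1}^{M+1}U_i^2-\Omega\,U_0^2\Big)^2dx,\\
f^{(4)}&=\sum_{i=0}^M\int_0^1\Big(\int_0^xE_i(s)\,ds\Big)^2dx .
\end{aligned}$$
Clearly $f\ge0$.

**The statistic is fast.** On copulas, the last three terms are tree functionals by (4). The function squared in $f^{(1)}$ equals $\int \mathbf 1[x'\le x]\,\psi(y',y)\,d\mu(x',y')$, where
$$\psi(y',y)=\mathbf 1[y'\le y]-\sum_{j=0}^J(2j+1)\ell_j(y')L_j(y).$$
Expanding the square and integrating over $x$ and $y$ gives
$$f^{(1)}=\iint\big(1-\max(x',x'')\big)\big(\chi(y',y'')-\max(y',y'')\big)\,d\mu(z')\,d\mu(z''),$$
for a rational polynomial $\chi$. Substitute $\max(x',x'')=x'+(x''-x')\mathbf 1[x'\le x'']$, and likewise for $y$. The integrand becomes a sum of monomials times indicators of the four permitted regions. So $f^{(1)}$ is a tree functional too.

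The size of the whole formula, apart from its rational constants, is bounded in terms of $d$. Proposition 7.1 now gives a fast statistic whose order depends only on $d$.

**Each $\theta\in K$ gives a blind spot.** Let $v(t)$ be the solution for $\theta$. Put
$$v_0=1,\qquad v_{M+1}=\Big(\Omega-\sum_{i=1}^Mv_i^2\Big)^{1/2}.$$
The quantity under the root is at least $(4M+1)^2-16M\ge1$, and $v_{M+1}(0)=v^0_{M+1}$. Define
$$U_i(x)=\varepsilon e^{-t}v_i(t),\qquad 0\le i\le M+1.\tag{5}$$

The components of $v$ are bounded, and $|\theta_{ij}|\le(2d+1)^2$. By the differential equations, every derivative of every $v_i$ is therefore bounded by a computable polynomial in $t$, uniformly over $\theta\in K$. Since $d/dx=(1+t)^2\,d/dt$, each $U_i$ extends to a $C^\infty$ function on $[0,1]$ that vanishes at $1$. Set
$$u_j=\sum_{i=1}^d\theta_{ij}L_i\quad(j\le d),\qquad u_{d+1+i}=U_i-\varepsilon v_i^0(1-x).\tag{6}$$

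These functions vanish at both ends. The corresponding function (3) is smooth and differs from $p_\theta$ by at most $N\varepsilon$, where $N$ is computable and independent of $\theta$ and $c$. Choose $c\le\delta/N$ so small that $N\varepsilon$ stays below the given lower bound on $p_\theta$.

Then (3) is the density of a copula $\mu_\theta$, whose moments are $\theta$ by orthogonality. The terms $f^{(1)}$ and $f^{(2)}$ vanish by (3) and (6). The term $f^{(3)}$ vanishes by the choice of $v_{M+1}$. Differentiating (5) shows that every $E_i$ is zero. Hence $f(\mu_\theta)=0$. Note that $\mu_0=\lambda$.

**There are no other blind spots.** Suppose that $f(\mu)=0$, and let $\theta=\theta(\mu)$. Since $f^{(1)}=0$, the copula has the density (3), so it is determined by $u_1,\dots,u_J$. Since $f^{(2)}=0$, the functions $u_1,\dots,u_d$ are as in (6). Since $f^{(4)}=0$, every $E_i$ vanishes almost everywhere. In particular, $E_0=0$ and $U_0(0)=\varepsilon$ give $U_0=\varepsilon e^{-t}$.

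If $\varepsilon=0$, then $\theta=0$ and $U_0=0$. Now $f^{(3)}=0$ forces all $U_i$ to vanish. So all $u_j$ vanish, and $\mu=\lambda=\mu_0$.

If $\varepsilon>0$, the ratios $v_i=U_i/U_0$ are locally Lipschitz functions of $t\in[0,\infty)$, with initial values $v_i^0$. The equations $E_i=0$ say that $(v_1,\dots,v_M)$ solves the system of Lemma B.1 almost everywhere, and hence everywhere. Thus $\theta\in K$, and this is the unique solution.

Finally, $f^{(3)}=0$ determines $v_{M+1}^2$, which never vanishes. The sign of $v_{M+1}$ is fixed by continuity and its initial value. So (5) holds, and $\mu=\mu_\theta$. ∎

## C PROOF OF THEOREM 5.1

We first compare the law of a statistic at a blind spot with its null law.

**Lemma C.1.** *Let $f\ge0$ be the coefficient of a pattern statistic, with $f(\lambda)=0$. Suppose that for some bounded $g$ with $\int g\,d\lambda=0$, the polynomial $s\mapsto f((1+sg)\lambda)$ has a nonzero quadratic term. If $\mu_j\in Z(f)$ and $\mu_j\to\lambda$ in total variation, then*
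$$\sup_{n,q}\big|\Pr\nolimits_{\mu_j}(f_n>q)-\Pr\nolimits_\lambda(f_n>q)\big|\to0 .$$

*Proof.* Let $\kappa_r$ be the symmetric kernel that assigns $c_\sigma$ to $r$ points with ranking $\sigma$. Let $V_r$ be its U-statistic. For $n\ge k$,
$$nf_n=\sum_{r\le k}n^{1-k}\binom nr V_r .\tag{7}$$
The weight of $V_k$ is at most $n$, and the other weights are at most $1$.

The coefficient $f=\mathbb E\kappa_k/k!$ is nonnegative at every law with continuous marginals, since such a law has the same rankings as its copula. Let $\mu\in Z(f)$, and let $g_1(Z_1)=\mathbb E_\mu[\kappa_k\mid Z_1]$. This function is bounded and has mean zero. The polynomial $f((1+sg_1)\mu)$ has a local minimum at $s=0$. Its derivative there is a positive multiple of $\int g_1^2\,d\mu$. Hence
$$\mathbb E_\mu[\kappa_k\mid Z_1]=0\qquad\text{for every }\mu\in Z(f).\tag{8}$$

The assumption on the quadratic term shows that $\mathbb E_\lambda[\kappa_k\mid Z_1,Z_2]$ is not zero. Let $\gamma_i$ be the eigenvalues of this kernel. By (8) and the limit theorem for degenerate U-statistics (Serfling, 1980, §5.5.2), under $\lambda$,
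$$nV_k\ \Longrightarrow\ \binom k2\sum_i\gamma_i(\xi_i^2-1),$$
where the $\xi_i$ are independent standard normals. Some $\gamma_i$ is nonzero, so the limit has no atoms. The other terms of (7) converge to constants. Therefore $nf_n$ has a continuous limit law under $\lambda$.

Let $\eta_j$ be the total variation distance between $\mu_j$ and $\lambda$. Draw independent pairs $(Z_i,Z_i')$ with marginals $\lambda$ and $\mu_j$, and with $\Pr(Z_i\ne Z_i')=\eta_j$. The difference $V_r'-V_r$ is a U-statistic of these pairs. Its kernel is bounded, and is nonzero with probability at most $r\eta_j$. So $\mathbb E|V_r'-V_r|=O(\eta_j)$.

For $r=k$, equation (8) shows that this kernel has conditional mean zero given any one pair. Two of its terms are therefore uncorrelated unless they share at least two indices. That happens for a fraction $O(n^{-2})$ of all pairs of terms. Hence $\mathbb E(V_k'-V_k)^2=O(\eta_j/n^2)$.

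By (7), $\mathbb E|nf_n'-nf_n|=O(\sqrt{\eta_j})$ uniformly in $n\geq k$. For any $\zeta>0$, Markov's inequality gives
$$|\Pr(nf_n'>q)-\Pr(nf_n>q)|\le\Pr(|nf_n-q|\le\zeta)+O(\sqrt{\eta_j}/\zeta).$$
Convergence to a continuous distribution function is uniform. So by choosing $\zeta$ and $n_0$, we can make the first term arbitrarily small for all $q$ and all $n\ge n_0$. The second term then tends to zero with $j$. For $n<n_0$, the two samples coincide with probability at least $1-n_0\eta_j$. ∎

Now take $d=1$. Given a program $a$, let
$$K_a=\{0\}\cup\Big\{\tfrac1{j+2}\ :\ a\text{ fails to halt on at least one of the inputs }0,\dots,j\Big\}.$$
This set is effectively closed, uniformly in $a$. We list intervals whose union is the complement of $\{0,\frac12,\frac13,\dots\}$. Once $a$ has halted on all of $0,\dots,j$, we also list a small interval around $\frac1{j+2}$.

On $K_a$ we have $p_\theta\ge\frac12$. Let $f_a$ be the coefficient constructed in §B for $K_a$ and $\delta=1$. It is computable from $a$, and its order does not depend on $a$.

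If $a$ halts on every input, then $K_a=\{0\}$. So $Z(f_a)=\{\lambda\}$, and $f_a$ is consistent.

Otherwise, $Z(f_a)$ contains the dependent copulas $\mu_{1/(j+2)}$ for all large $j$. Their smooth densities tend uniformly to $1$. To check the remaining hypothesis of Lemma C.1, consider the density $1+s\,\ell_1(x)\ell_{J+1}(y)$. It has $\theta=0$ and $u_1=\dots=u_J=0$. Only $f^{(1)}$ is nonzero there, and
$$f_a=s^2\int_0^1L_1^2\int_0^1L_{J+1}^2 .$$
The lemma applies. For large $j$, the power against $\mu_{1/(j+2)}$ is at most $\alpha+\eta$ for all $n$.

We have reduced halting on every input to consistency. Together with Proposition 3.1, this proves $\Pi^0_2$-completeness. ∎

## D PROOF OF THEOREM 5.2

Call a program $a$ *efficient* if there is a $j_0$ such that the following holds for every $j\ge j_0$ and every permutation $\pi$.

> If $\Delta(\mu_\pi)>1/j$, then for some $n\le b(j)$, the level-$\alpha$ test for $f_a$ has power at least $\beta$ against $\mu_\pi$.

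Given $a,j,\pi$, this condition is decidable. Indeed, $\Delta(\mu_\pi)$ is attained at a grid point. The critical value and the power are rational numbers that can be found by going through $S_n$. So being efficient is a $\Sigma^0_2$ property.

Every efficient program halts on all inputs. Suppose that $a$ does not. Theorem 5.1 gives a copula $\mu\ne\lambda$ against which the power is less than $\beta$ for every $n$. Fix any $j$ with $1/j<\Delta(\mu)$. The power at each sample size is continuous in the copula, and checkerboards are dense. So some $\mu_\pi$ close to $\mu$ violates the displayed condition. This holds for all large $j$, and $a$ is not efficient.

Halting on all inputs is not a $\Sigma^0_2$ property. Hence some program $a$ halts on all inputs and is not efficient. Its statistic is fast and consistent, and the displayed condition fails for infinitely many $j$. ∎

## E PROOFS OF THEOREMS 6.1 AND 6.2

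**Proof of Theorem 6.1.** Let $d=1$. Let $K$ be empty if $a$ halts on input $0$, and let $K=\{\frac12\}$ otherwise. This set is effectively closed, uniformly in $a$.

Repeat the construction of §B with the constant amplitude $\varepsilon=c$. The case $\varepsilon=0$ no longer occurs, and it was the only place where $0\in K$ was needed. We obtain a fast statistic with $g\ge0$ and $Z(g)=\{\mu_\theta:\theta\in K\}$. Since $\lambda\notin Z(g)$, the computable rational number $g(\lambda)$ is positive. Rescale so that $g(\lambda)=1$.

The coefficient $Tg$ is nonnegative, and its blind set is $\{\lambda\}\cup Z(g)$. This proves (2).

Under independence, $nT_n$ is bounded in probability, because its kernel satisfies (8). Also $g_n\to1$ in probability. So $nT_n(g_n-1)\to0$ in probability, and this carries over to every contiguous sequence. ∎

**Proof of Theorem 6.2.** Apply the Davis–Putnam–Robinson–Matiyasevich theorem to the halting set. For each program $a$, it gives an integer polynomial that has an integer zero exactly when $a$ halts. The degree and the number of variables are bounded independently of $a$.

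Every integer $N$ has the form $p^2+q^2-r^2$ with $p,q,r\geq1$. To see this, choose $p$ so that $p^2-N=2q+1\ge3$, and take $r=q+1$. Substituting such a form for each variable gives an integer polynomial $P$ with
$$a\text{ halts}\iff P(n_1^2,\dots,n_m^2)=0\ \text{ for some positive integers }n_1,\dots,n_m .$$

Consider the Green's operator
$$\Gamma u(x)=(1-x)\int_0^xs\,u(s)\,ds+x\int_x^1(1-s)\,u(s)\,ds .$$
The functions $\sqrt2\sin\pi nx$, for $n\ge1$, form an orthonormal eigenbasis, with eigenvalues $\gamma_n=(\pi n)^{-2}$. Let $\hat u_j(n)$ be the coordinates in this basis of the function $u_j$ from §B. By (4), for every $r\ge0$ the quantity
$$\int_0^1u_j\,\Gamma^ru_j\,dx=\sum_{n\geq1}\hat u_j(n)^2\,\gamma_n^{\,r}$$
is a tree functional. Taking products and rational linear combinations, we find that
$$f=\sum_{n_1,\dots,n_{m+1}\geq1}W(\gamma_{n_1},\dots,\gamma_{n_{m+1}})\prod_{j=1}^{m+1}\hat u_j(n_j)^2\tag{9}$$
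is a tree functional for every rational polynomial $W$. The series converges absolutely, and $f(\lambda)=0$. We choose the polynomial
$$W(t_1,\dots,t_m,t)=(t_1\cdots t_m)^{2\deg P}\left[P\Big(\frac t{t_1},\dots,\frac t{t_m}\Big)^2+\frac1{20}-t\right].$$
By Proposition 7.1, $f$ is the coefficient of a fast statistic whose order can be taken independent of $a$.

We examine the sign of the bracket at the points that appear in (9). If $n_{m+1}\ge2$, then $t\le1/(4\pi^2)<1/20$, and the bracket is positive. If $n_{m+1}=1$, the bracket equals
$$P(n_1^2,\dots,n_m^2)^2+\frac1{20}-\frac1{\pi^2}.$$
The first term is the square of an integer, and $-1<\frac1{20}-\frac1{\pi^2}<0$. So the bracket is negative exactly at the zeros of $P$.

If $a$ does not halt, all terms of (9) are nonnegative, and $f\ge0$ on every copula.

If $a$ halts, take a zero $(n_1,\dots,n_m)$, put $n_{m+1}=1$, and consider
$$1+s\sum_{j=1}^{m+1}\cos(\pi n_jx)\,\ell_j(y).$$
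For all small $s\ne0$ this is a smooth copula density. Each of its functions $u_1,\dots,u_{m+1}$ is a nonzero multiple of the corresponding $\sin\pi n_jx$. So (9) has a single nonzero term, and that term is negative.

Thus $f\ge0$ if and only if $a$ does not halt. Together with Proposition 3.1, this proves the theorem. ∎

## F PROOF OF PROPOSITION 7.1

Give each integral sign in the formula its own variable. By induction on the formula,
$$f(\nu)=\int\kappa(z_1,\dots,z_k)\,d\nu(z_1)\cdots d\nu(z_k),$$
where $\kappa$ is a rational polynomial in the indicators $\mathbf 1[x_i\le x_j]$ and $\mathbf 1[y_i\le y_j]$. Unused variables integrate to one, so $k$ may be increased freely.

At the empirical distribution, $n^kf$ is the sum of $\kappa$ over all $k$-tuples of sample points, with repetitions allowed. Group the tuples by the set of points they use. The contribution of a set depends only on its ranking $\sigma$, and is a computable rational $c_\sigma$. This gives the required formula for $f_n$.

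When $|\sigma|=k$, the number $c_\sigma$ is the sum of $\kappa$ over the $k!$ orderings of the set. So the coefficient of the statistic is $\int\kappa\,d\mu^k=f(\mu)$.

Algorithm 1 is correct by induction on the formula. In the quadrant case, at step $i$ the tree holds the weights of the points with $X$-rank at most $i$. The prefix sum selects those whose $Y$-rank is at most $\pi(i)$.

Sorting takes $O(n\log n)$ time, and so does each of the finitely many subexpressions. All intermediate values are bounded rationals whose denominators divide a fixed integer times $n^k$. They therefore have $O(\log n)$ bits. ∎
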